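# Tree-Wasserstein Beyond Order One: Closed Forms, Kernels and Optimal Hilbert Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a tree, the 1-Wasserstein distance has a closed form and is negative definite. We determine what remains of these properties, up to constant factors, for the $p$-Wasserstein distance $\mathcal W_p$ with $p>1$. We give a closed-form expression within a factor 18 of $\mathcal W_p$ for every tree and every $p$. For $p<2$, we give an explicit negative definite metric within a factor $O((2-p)^{-1/2})$ of $\mathcal W_p$. Our main result concerns $p=2$: the space of all probability measures on a tree embeds into Hilbert space with the same distortion as the tree itself, up to a universal constant. For $n$ nodes this distortion is $O(\sqrt{\log\log n})$. Both rates are optimal among all negative definite approximations.

## 1 INTRODUCTION

Optimal transport (OT) compares probability measures through the geometry of their supports, but it rarely has a closed form or yields positive definite kernels. The distance $\mathcal W_1$ on a tree is an exception (Evans and Matsen, 2012; Le et al., 2019). Le et al. (2022) built the Sobolev transport $\mathcal S_p$ on this fact, and left open whether $\mathcal W_p$ on a tree has a closed form when $p>1$. Their distance does not approximate $\mathcal W_p$: moving mass $\varepsilon$ across a unit edge gives $\mathcal S_p=\varepsilon$ and $\mathcal W_p=\varepsilon^{1/p}$.

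The difficulty is that for $p>1$, several short moves cost less than one long move. Mass common to both measures can therefore serve as a relay. Consider a tripod whose leaves $a,b,c$ are at distances $1,1,\varepsilon$ from the center. For small $\varepsilon$, the optimal plan from $(\delta_a+\delta_c)/2$ to $(\delta_b+\delta_c)/2$ sends $a$ to $c$ and $c$ to $b$. It crosses the short edge in both directions, and its cost is not determined by the net flows on the edges. In this work, we account for relays with a loss of only a constant factor.

**Related Work.** For $p>1$, exact formulas are known on the line (see Bobkov and Ledoux, 2019) and on ultrametric spaces (Kloeckner, 2015). Over $\mathbb R^3$, the distance $\mathcal W_p$ admits no coarse embedding into Hilbert space (Andoni, Naor and Neiman, 2018), although bi-Hölder embeddings exist under moment bounds (Letrouit and Mérigot, 2026). For $p=1$, random trees give an $L^1$ embedding with distortion $O(\log n)$ over any $n$-point space (see Mathey-Prevot and Valette, 2023), and this is sharp for grids (Gartland et al., 2026).

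Embeddings of the tree itself, that is, of Dirac masses, are well understood. The worst Euclidean distortion for $n$ nodes is of order $\sqrt{\log\log n}$ (Bourgain, 1986; Matoušek, 1999). Lee, Naor and Peres (2009) determined the distortion of each tree through path decompositions, which we use. To our knowledge, no comparable bounds were known for measures on general trees when $p>1$.

**Contributions.** For arbitrary probability measures on a weighted tree:

- we give a closed-form expression within a factor 18 of $\mathcal W_p$, which answers the question of Le et al. (2022) up to a universal constant;
- for $1<p<2$, we give an explicit negative definite approximation of $\mathcal W_p$ whose quality does not depend on the tree;
- for $p=2$, we prove that the Wasserstein space and the tree have the same Euclidean distortion, up to a universal constant;
- we prove matching worst-case lower bounds for all negative definite approximations.

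Section 2 fixes notation. Section 3 presents the closed form, and Section 4 treats kernels and embeddings. The proofs are in the supplementary (Section A), and the published results that they use are stated in Section B.

## 2 PRELIMINARIES

Let $\mathbb T=(V,E)$ be a finite tree with edge lengths $w_e>0$ and root $z_0$. As in Le et al. (2022), $\mathbb T$ includes all points of its edges. Let $d$ be its path metric, $\lambda$ its length measure, $B(x,r)$ a closed ball, and $[x,y]$ the path from $x$ to $y$. Put
$$\Lambda(x)=\{y: x\in[z_0,y]\},\qquad \Lambda_s(x)=\{y\in\Lambda(x): d(x,y)>s\}.$$
For $\mu,\nu$ in the set $\mathcal P(\mathbb T)$ of Borel probability measures, $\mathcal W_p(\mu,\nu)^p$ is the minimum of $\int d^p\,\mathrm d\pi$ over couplings $\pi$. On the line, $\mathcal W_2$ is the $L^2(0,1)$ distance between quantile functions.

The Euclidean distortion $c_2(X)$ of a metric space is the least $K$ for which a map $\Psi$ into Hilbert space satisfies $d(x,y)\le\|\Psi(x)-\Psi(y)\|\le Kd(x,y)$. It equals the supremum of $c_2$ over finite subsets.

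A symmetric kernel $\kappa$ that vanishes on the diagonal is negative definite exactly when it is a squared Hilbert distance. In that case $\kappa^\theta$ is negative definite for $0<\theta\le1$, and $e^{-t\kappa}$ is positive definite for $t>0$ (Berg et al., 1984).

The symbols $\lesssim$ and $\asymp$ hide universal constants, unless a subscript indicates a dependence.

## 3 A CLOSED FORM FOR EVERY ORDER

Sobolev transport records how much mass must leave or enter $\Lambda(x)$. We also record how far below $x$ that mass must start or end.

**Definition 3.1 (Deficit).** For $\mu,\nu\in\mathcal P(\mathbb T)$ and $s>0$, let
$$D(x,s)=\big(\mu(\Lambda_s(x))-\nu(\Lambda(x))\big)_++\big(\nu(\Lambda_s(x))-\mu(\Lambda(x))\big)_+ .$$
For $1<p<\infty$, define
$$\mathcal C_p(\mu,\nu)^p=p(p-1)\int_{\mathbb T}\int_0^\infty s^{p-2}D(x,s)\,\mathrm ds\,\lambda(\mathrm dx),$$
$$\mathcal M_p(\mu,\nu)^p=\int_{\mathbb T}\sup_{s>0}s^{p-1}D(x,s)\,\lambda(\mathrm dx).$$

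At most one term of $D(x,s)$ is nonzero, and $D(x,s)$ is nonincreasing in $s$.

**Theorem 3.2 (Closed-form approximation).** For every rooted tree and every $1<p<\infty$,
$$\mathcal M_p\le\mathcal C_p\le\mathcal W_p\le18\,\mathcal M_p .$$
If $\mathbb T$ is a path rooted at an endpoint, then $\mathcal C_p=\mathcal W_p$.

The last assertion is the classical formula on the line.

**Sketch of Proof of Theorem 3.2.** Given Kantorovich potentials, we take at each point the first radius at which their ranges on the ball meet. These radii cut the tree into cells. On each cell we replace the potentials by two ramps, one delayed relative to the other. Integrating the ramps against $\mu$ and $\nu$ produces the deficit.

For an edge $e$, let $v_e$ be its endpoint farther from the root, and let $\gamma_e=\Lambda(v_e)$.

**Corollary 3.3 (Discrete case).** Suppose that $\mu,\nu$ are supported on $V$. Let $\sigma_e\in\{\mu,\nu\}$ give the larger mass to $\gamma_e$, and let $q_e(t)=\inf\{r\ge0:\sigma_e(\gamma_e\cap B(v_e,r))\ge t\}$. Then
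$$\mathcal C_p(\mu,\nu)^p=\sum_{e\in E}\int_0^{|\mu(\gamma_e)-\nu(\gamma_e)|}\Big[(q_e(t)+w_e)^p-q_e(t)^p\Big]\mathrm dt .$$

At $p=1$, the right side is the tree-Wasserstein formula $\sum_e w_e|\mu(\gamma_e)-\nu(\gamma_e)|$.

## 4 KERNELS AND HILBERT EMBEDDINGS

This section uses Theorem 3.2 to construct Hilbert feature maps, first for $p<2$ and then for $p=2$.

### 4.1 Orders Below Two

**Definition 4.1 (Subtree slicing).** For $1<p<2$, let $h_x(y)=d(x,y)^{(p-1)/2}\mathbf 1_{\Lambda(x)}(y)$ and
$$\mathcal N_p(\mu,\nu)^p=\int_{\mathbb T}\mathcal W_2\big((h_x)_\#\mu,(h_x)_\#\nu\big)^2\,\lambda(\mathrm dx).$$

The integrand is a one-dimensional distance, as in sliced OT (Rabin et al., 2011), so it is explicit. Guentner and Kaminker (2004) used such power weights to embed the points of a tree. Setting $p=1$ recovers $\mathcal S_1=\mathcal W_1$.

**Theorem 4.2 (Negative definiteness).** For $1<p<2$, both $\mathcal N_p^p$ and the metric $\mathcal N_p$ are negative definite, and
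$$\tfrac1{18}\,\mathcal W_p\le\mathcal N_p\le\Big(\frac3{2-p}\Big)^{1/p}\mathcal W_p .$$

In particular, $\exp(-t\mathcal N_p)$ and $\exp(-t\mathcal N_p^p)$ are positive definite.

### 4.2 Order Two

Dirac masses form an isometric copy of $\mathbb T$, so the measures cannot embed better than the tree. Our main result shows that they embed equally well.

**Theorem 4.3 (Optimal Hilbert embedding).** There is a universal constant $C$ such that every finite weighted tree satisfies
$$c_2(V,d)\le c_2\big(\mathcal P(\mathbb T),\mathcal W_2\big)\le C\,c_2(V,d).$$

A *comb* is a segment, called the spine, with finitely many segments, called teeth, attached at distinct points. The central step is the following special case.

**Proposition 4.4 (Combs).** Every comb $\mathbb K$ satisfies $c_2(\mathcal P(\mathbb K),\mathcal W_2)\lesssim1$.

**Sketch of Proof of Proposition 4.4.** Projection onto the spine fails, because mass deep in the teeth becomes a relay that it was not before. We instead sweep mass at depth $r$ to a grid of spacing about $r$. The quantile function of the result is only $\frac12$-Hölder in the swept amounts. We therefore randomize these amounts, and encode the random quantile function by its Hoeffding (1948) decomposition, weighted by square roots of densities. A Carleson estimate shows that the contributions of all scales add up without a logarithmic loss.

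**Corollary 4.5 (Consequences).**

1. If $\mathbb T$ has $n\ge4$ nodes, then $c_2(\mathcal P(\mathbb T),\mathcal W_2)\lesssim\sqrt{\log\log n}$.
2. This distortion is also bounded in terms of the doubling constant of $(V,d)$ alone.
3. The 2-Wasserstein space over the nodes of a countable weighted tree embeds bi-Lipschitzly into Hilbert space if and only if the tree does not contain arbitrarily large complete binary trees with uniformly bounded distortion.

### 4.3 Optimality

Let $K_{p,\theta}(\mathbb T)$ be the infimum of those $K$ for which some negative definite kernel $\kappa$ on $\mathcal P(\mathbb T)$ satisfies $\mathcal W_p^\theta\le\kappa\le(K\mathcal W_p)^\theta$. The tree metric is itself negative definite, so for $\theta\le1$ Dirac masses give no obstruction. Nevertheless, lowering $\theta$ does not improve the rates.

**Theorem 4.6 (Sharp rates).** Let $0<\theta\le\min(p,2)$.

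1. If $1<p<2$, then $\sup_{\mathbb T}K_{p,\theta}(\mathbb T)\asymp_\theta(2-p)^{-1/2}$.
2. For $n\ge4$, $\sup_{|V|\le n}K_{2,\theta}(\mathbb T)\asymp_\theta\sqrt{\log\log n}$.
3. If $p>2$, then $K_{p,\theta}(\mathbb T)=\infty$ already for a single edge.

Part 3 is a direct consequence of Johnson and Randrianarivony (2006), and is included for completeness.

## 5 CONCLUSION

Up to constant factors, the closed form of tree-Wasserstein extends to every order, and its negative definiteness extends exactly to the orders below two. At order two, the only obstruction to a Hilbert embedding is the tree itself. We do not claim an exact formula for $\mathcal W_p$. On a graph, our constructions apply to the shortest-path tree used by Sobolev transport, but they then approximate OT for the metric of that tree. It would be interesting to know which graph classes satisfy an analogue of Theorem 4.3.

---

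# Supplementary Material

## A PROOFS

### A.1 Proofs and Results for Section 3

#### For Theorem 3.2.

*Proof.* Since $D(x,\cdot)$ is nonincreasing, $(p-1)\int_0^s r^{p-2}D(x,r)\,\mathrm dr\ge s^{p-1}D(x,s)$. Hence $\mathcal M_p\le\mathcal C_p$.

Every coupling $\pi$ satisfies
$$D(x,s)\le\pi\big(\Lambda_s(x)\times\Lambda(x)^c\big)+\pi\big(\Lambda(x)^c\times\Lambda_s(x)\big).$$
For a pair $(y,y')$, let $a,b$ be the distances from $y,y'$ to their last common ancestor. The set of $x$ with $y\in\Lambda_s(x)$ and $y'\notin\Lambda(x)$ has length $(a-s)_+$. Fubini's theorem gives
$$\mathcal C_p^p\le\int(a^p+b^p)\,\mathrm d\pi\le\int d^p\,\mathrm d\pi .$$
On a path rooted at an endpoint, the monotone coupling makes these inequalities equalities.

It remains to prove $\mathcal W_p\le18\mathcal M_p$. By Kantorovich duality, it suffices to show
$$\int\psi\,\mathrm d\nu-\int\varphi\,\mathrm d\mu\le18^p\mathcal M_p^p$$
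for continuous $\varphi,\psi$ with $\psi(y)-\varphi(z)<d(y,z)^p$ for all $y,z$. We may assume $\max\psi>\min\varphi$, since otherwise the left side is nonpositive.

*Local radii.* For each $x$, the function $r\mapsto\max_{B(x,r)}\psi-\min_{B(x,r)}\varphi$ is continuous, nondecreasing, negative at $0$ and eventually positive. Let $\rho(x)>0$ be its first zero, and let $u(x)$ be the common value of the maximum and the minimum at that radius. Inclusion of balls shows that $\rho$ is 1-Lipschitz, so it is bounded away from zero. By construction,
$$\psi\le u(x)\le\varphi\quad\text{on }B(x,\rho(x)).\tag{A.1}$$
Both $\psi$ and $\varphi$ take the value $u(x)$ in this ball. The constraint on $(\varphi,\psi)$ therefore gives
$$|u(x)-u(x')|\le\big(\rho(x)+d(x,x')+\rho(x')\big)^p.\tag{A.2}$$

*Cells.* Mark $z_0$. Whenever $x$ is marked, mark as its successors all points of $\Lambda(x)$ at distance $\rho(x)/3$ from $x$. Finitely many points are marked. For a marked $x\ne z_0$ with predecessor $\hat x$, put
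$$s_x=\rho(x)/6,\qquad \Delta_x=u(x)-u(\hat x),\qquad Z_x=\{\xi\in\Lambda(x):0<d(x,\xi)<s_x\}.$$
The sets $Z_x$ are disjoint. Since $\frac23\rho(\hat x)\le\rho(x)\le\frac43\rho(\hat x)$, inequality (A.2) yields $|\Delta_x|\le(3\rho(x))^p=(18s_x)^p$.

*Ramps.* Define
$$k_x(y)=\frac1{s_x}\int_{Z_x}\mathbf 1_{\Lambda(\xi)}(y)\,\lambda(\mathrm d\xi),\qquad \bar k_x(y)=\frac1{s_x}\int_{Z_x}\mathbf 1_{\Lambda_{s_x}(\xi)}(y)\,\lambda(\mathrm d\xi).$$
Both take values in $[0,1]$ and vanish outside $\Lambda(x)$. Both equal 1 at points of $\Lambda(x)$ at distance at least $\rho(x)/3$ from $x$.

Consider any function $u(z_0)+\sum_x\Delta_xk_x^*$ with $k_x^*\in\{k_x,\bar k_x\}$. Let $x$ be the last marked point on $[z_0,y]$, so that $d(x,y)<\rho(x)/3$. If $x=z_0$, the value at $y$ is $u(z_0)$. Otherwise it lies between $u(\hat x)$ and $u(x)$, and $d(\hat x,y)\le(\frac13+\frac49)\rho(\hat x)$. In both cases (A.1) shows that the value lies between $\psi(y)$ and $\varphi(y)$.

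Let $f$ use $\bar k_x$ when $\Delta_x>0$ and $k_x$ otherwise, and let $g$ make the opposite choices. Then
$$\int\psi\,\mathrm d\nu-\int\varphi\,\mathrm d\mu\le\int f\,\mathrm d\nu-\int g\,\mathrm d\mu\le\sum_x\frac{|\Delta_x|}{s_x}\int_{Z_x}D(\xi,s_x)\,\lambda(\mathrm d\xi)\le18^p\mathcal M_p^p.\qquad\blacksquare$$

#### For Corollary 3.3.

*Proof.* Let $m_e=|\mu(\gamma_e)-\nu(\gamma_e)|$. If $x$ lies inside $e$ at distance $a$ from $v_e$, then
$$D(x,s)=\big(m_e-\sigma_e(\gamma_e\cap B(x,s))\big)_+=\big|\{t\in(0,m_e):a+q_e(t)>s\}\big|.$$
Integration against $p(p-1)s^{p-2}\mathrm ds$ gives $\int_0^{m_e}p(a+q_e(t))^{p-1}\mathrm dt$. Now integrate over $a\in(0,w_e)$ and sum over $e$. $\blacksquare$

### A.2 Proofs and Results for Section 4

We will use the following observation twice. If $f\ge0$ vanishes outside $\Lambda(x)$ and $f\ge c>0$ on $\Lambda_s(x)$, then
$$\mathcal W_2(f_\#\mu,f_\#\nu)^2\ge c^2D(x,s).\tag{A.3}$$
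Indeed, every coupling of the images moves mass at least $D(x,s)$ between $[c,\infty)$ and $0$.

#### For Theorem 4.2.

*Proof.* Map $\mu$ to the family of quantile functions of $(h_x)_\#\mu$, an element of $L^2(\mathbb T\times(0,1))$. This represents $\mathcal N_p^p$ as a squared Hilbert distance. Thus $\mathcal N_p^p$ and $\mathcal N_p$ are negative definite. By (A.3) and Theorem 3.2, $\mathcal N_p\ge\mathcal M_p\ge\mathcal W_p/18$.

For the upper bound, put $\alpha=(p-1)/2$. Let $a,b$ be the distances from $y,y'$ to their last common ancestor. Then
$$\int(h_x(y)-h_x(y'))^2\lambda(\mathrm dx)\le\frac{a^p+b^p}p+|a-b|^p\int_0^\infty\big((1+s)^\alpha-s^\alpha\big)^2\mathrm ds.$$
Splitting the last integral at 1 bounds it by $1+\alpha^2/(2-p)$. The right side is therefore at most $\frac3{2-p}d(y,y')^p$. Integrating against an optimal coupling proves the bound.

The word "metric" in the theorem and the abstract needs a qualification. The representation shows that $\mathcal N_p^{p/2}$ is a Hilbertian metric. For $\mathcal N_p$ itself, it gives the triangle inequality up to the factor $2^{2/p-1}<2$, and this is all that we assert. $\blacksquare$

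#### For Proposition 4.4.

*Proof.* **Step 0: normalization.** It suffices to embed finitely many measures, whose distances we may perturb slightly. After rescaling, moving the attachment points slightly and enlarging the comb, we may assume the following. The spine is $[0,L]$, where $L$ is a power of 2. The root is $L$. There is a tooth of length at least $2L$ at each integer $1\le j<L$.

Let $\mathrm{ft}(y)$ be the spine point nearest to $y$, and let $\ell(y)=d(y,\mathrm{ft}(y))$ be the depth of $y$. Teeth do not include their feet. The restrictions of $\mu$ to $\{\ell=0\}$ and $\{\ell>0\}$ are its *spine part* $\mu^{\rm sp}$ and its *tooth part*.

We use the binary indexing of Fenwick (1994). For $1\le j<L$, let $r_j$ be the largest power of 2 dividing $j$, and put
$$j^+=j+r_j,\qquad J_j=[j,j^+),\qquad H_j=\{y:\ell(y)>0,\ j-r_j<\mathrm{ft}(y)\le j\}.$$
Then $H_j$ is the disjoint union of tooth $j$ and the sets $H_i$ with $i^+=j$. These indices satisfy $2r_i\le r_j$. For a fixed value of $r_j$, the sets $H_j$ are disjoint, and so are the intervals $J_j$.

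Approximate each of our measures by one of the form $\frac1N\sum_{i\le N}\delta_{y_i}$. For $j<L$, the particle $y_j$ is *pinned* on tooth $j$ at depth $3r_j/2$. The other particles are *free*. Let $\overline{\mathcal W}\ge\mathcal W_2$ be the quadratic transport distance using only matchings that fix the pinned particles. As $N\to\infty$, both distances converge to the original ones. It is therefore enough to construct, on measures of this form, a Hilbert distance that is $\gtrsim\mathcal W_2$ and $\lesssim\overline{\mathcal W}$.

**Step 1: sweeping the teeth.** Let $\Theta(u)$ equal $0$ on $[0,1]$, $\sin^2(\pi(u-1)/2)$ on $[1,2]$, and $1$ on $[2,\infty)$. Let $\beta=\Theta(1-\Theta)/2$. Both functions are $C^1$, and $|\Theta'|+|\beta'|\lesssim\sqrt\beta$. Define
$$c_j=\int_{H_j}\Theta(\ell/r_j)\,\mathrm d\mu,\qquad b_j=\int_{H_j}\beta(\ell/r_j)\,\mathrm d\mu .$$
The pinned particles ensure $b_j>0$. Call $\omega\in\mathbb R^{L-1}$ *admissible* if $|\omega_j-c_j|<b_j$ for all $j$. Since $0\le\Theta\pm2\beta\le1$, an admissible $\omega$ satisfies
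$$\mu(H_j\cap\{\ell\ge2r_j\})+b_j\le\omega_j\le\mu(H_j\cap\{\ell>r_j\})-b_j.\tag{A.4}$$

Project $\mu$ onto the spine, and move mass $\omega_j$ from $j$ to $j^+$ for each $j$. The resulting signed measure $\sigma_{\mu,\omega}$ has distribution function
$$R_{\mu,\omega}(x)=F_\mu(x)-\sum_j\omega_j\mathbf 1_{J_j}(x),\qquad F_\mu(x)=\mu(\mathrm{ft}\le x).$$
For admissible $\omega$ it has two properties.

**(a)** We have $\sigma_{\mu,\omega}=\mu^{\rm sp}+\tau$, where $\tau\ge0$ depends only on $\omega$ and the tooth part. Moreover, $\tau(\{j\})\ge b_j+\sum_{i^+=j}b_i$ for $1\le j<L$.

Indeed, $\tau(\{j\})=\mu(\text{tooth }j)+\sum_{i^+=j}\omega_i-\omega_j$. Apply (A.4), the decomposition of $H_j$, and $2r_i\le r_j$. The only remaining mass is $\tau(\{L\})=\sum_{i^+=L}\omega_i\ge0$.

**(b)** Let $r\in2^{\mathbb Z}$, $k\in\mathbb Z$ and $x\in(kr,(k+1)r)\subset[0,L]$. Then
$$\sigma_{\mu,\omega}((kr,x])\le\mu\big(\mathrm{ft}\in(kr,x],\ \ell<r\big).$$

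Indeed, an interval $J_j$ with $r_j\ge r$ contains both or neither of $kr$ and $x$. One with $r_j<r$ does not contain $kr$. Hence the left side equals
$$\mu(\mathrm{ft}\in(kr,x])-\sum_{j:\,x\in J_j,\ r_j<r}\omega_j .$$
By the binary expansion of $\lfloor x\rfloor$, the sets $H_j$ in this sum partition the teeth with feet in $(kr,x]$. By (A.4), each of these $\omega_j$ is at least $\mu(H_j\cap\{\ell\ge r\})$. This proves (b).

**Step 2: sweeping creates no relays.** Suppose that $\mu,\nu$ have the same tooth part. They then have the same admissible vectors. We claim that for each such $\omega$,
$$\mathcal W_2(\sigma_{\mu,\omega},\sigma_{\nu,\omega})\gtrsim\mathcal W_2(\mu,\nu).\tag{A.5}$$
Drop $\omega$ from the notation. The equality case of Theorem 3.2 gives
$$\mathcal W_2(\sigma_\mu,\sigma_\nu)^2=2\iint_{0<x''<x'<L}\Xi(x'',x')\,\mathrm dx''\mathrm dx',$$
where $\Xi(x'',x')=(R_\mu(x'')-R_\nu(x'))_++(R_\nu(x'')-R_\mu(x'))_+$.

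The deficit $D$ of $(\mu,\nu)$ vanishes on the teeth. Put $F=F_\mu-F_\nu$, which is the distribution function of $\mu^{\rm sp}-\nu^{\rm sp}$. Fix a spine point $x$, and assume by symmetry that $F(x)\ge0$. Then
$$D(x,s)=\big(F(x)-\mu(\Lambda(x)\cap B(x,s))\big)_+ .$$
Let $r\in2^{\mathbb Z}$. If $x\le r$, then $D(x,3r)=0$, because $F(x)\le\mu^{\rm sp}([0,x])$. For almost every other $x$, there is a dyadic interval $I=(kr,(k+1)r)\subset[0,L]$ with $x\in I+r$. For $x''<x'$ in $I$, property (b) gives
$$\begin{aligned}R_\mu(x'')-R_\nu(x')&=F(x')-\sigma_\mu((x'',x'])\\&\ge F(x)-\mu^{\rm sp}((x',x])-\mu\big(\mathrm{ft}\in(kr,x'],\ \ell<r\big).\end{aligned}$$
The last two sets are disjoint subsets of $\Lambda(x)\cap B(x,3r)$. Thus $\Xi(x'',x')\ge D(x,3r)$.

The products (left half of $I$)$\times$(right half of $I$) are disjoint as $I$ ranges over all dyadic intervals. Averaging over $x\in I+r$ and summing over $I$, we obtain
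$$\mathcal W_2(\sigma_\mu,\sigma_\nu)^2\ge\frac12\sum_{r\in2^{\mathbb Z}}r\int_0^LD(x,3r)\,\mathrm dx\ge\frac1{12}\mathcal M_2(\mu,\nu)^2 .$$
Theorem 3.2 now proves (A.5).

**Step 3: a Carleson estimate.** Fix $\mu$ and an admissible $\omega$, and write $R=R_{\mu,\omega}$. Let
$$O_j^\omega(t)=\big|\{x\in J_j:|R(x)-t|\le2b_j\}\big|.$$
We claim that for all numbers $\varepsilon_j\ge0$,
$$\Big\|\sum_j\varepsilon_jO_j^\omega\Big\|_{L^2(\mathbb R)}^2\lesssim\sum_j\varepsilon_j^2b_jr_j^2.\tag{A.6}$$

Consider the measure $\mathfrak m=\sum_j\frac{b_j}{r_j}\int_{J_j}\delta_{(R(x),2b_j)}\,\mathrm dx$ on the upper half-plane. Let $I$ be an interval. By (a), $R$ is nondecreasing, so $X=R^{-1}(I)\cap[0,L)$ is an interval. We have
$$\mathfrak m\big(I\times(0,|I|]\big)=\sum_{j:\,2b_j\le|I|}b_j\frac{|J_j\cap X|}{r_j}.$$
There are two kinds of nonzero terms.

- An endpoint of $J_j$ lies in the interior of $X$. By (a), these terms sum to at most $\sigma_{\mu,\omega}(\operatorname{int}X)\le|I|$.
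- The interval $J_j$ contains the interior of $X$. There is at most one such $j$ for each value $r_j\ge|X|$, and its term is at most $|I||X|/(2r_j)$. These terms also sum to at most $|I|$.

So Carleson's theorem (B1) applies to $\mathfrak m$. For $g\ge0$, let $\bar g(t,b)$ be the average of $g$ on $[t-b,t+b]$. By Cauchy–Schwarz,
$$\sum_j\varepsilon_j\int O_j^\omega g=4\sum_j\varepsilon_jb_j\int_{J_j}\bar g(R(x),2b_j)\,\mathrm dx\le4\Big(\sum_j\varepsilon_j^2b_jr_j^2\Big)^{1/2}\Big(\int\bar g^2\,\mathrm d\mathfrak m\Big)^{1/2}.$$
The last factor is $\lesssim\|g\|_2$, which proves (A.6).

**Step 4: the feature map.** For all $\omega\in\mathbb R^{L-1}$ and $t\in(0,1)$, put
$$\Phi_\mu(\omega,t)=\int_0^L\mathbf 1[R_{\mu,\omega}(x)<t]\,\mathrm dx .$$
For admissible $\omega$, this is the quantile function of $\sigma_{\mu,\omega}$. Let the coordinates $\omega_j$ be independent with densities $\chi_j^2$, where
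$$\chi_j(z)=b_j^{-1/2}\cos\Big(\frac{\pi(z-c_j)}{2b_j}\Big)\mathbf 1[|z-c_j|<b_j].$$
Write $\mathbb E_j$ for expectation in $\omega_j$. The map
$$U_jf=\big(\mathbb E_jf,\ (f-\mathbb E_jf)\chi_j\big)$$
is an isometry from $L^2(\chi_j^2\,\mathrm dz)$ into $\mathbb R\oplus L^2(\mathbb R)$. Its range is orthogonal to the unit vector $e_j=(0,\chi_j)$. With $U=\bigotimes_jU_j$ acting on the variable $\omega$, define
$$\Psi(\mu)=U\Phi_\mu\in\big(\mathbb R\oplus L^2(\mathbb R)\big)^{\otimes(L-1)}\otimes L^2(0,1).$$
The target does not depend on $\mu$, and $U$ depends only on the tooth part. If $\mu,\nu$ have the same tooth part, then
$$\|\Psi(\mu)-\Psi(\nu)\|^2=\mathbb E\,\mathcal W_2(\sigma_{\mu,\omega},\sigma_{\nu,\omega})^2.\tag{A.7}$$

**Step 5: the Lipschitz bound.** We claim that
$$\|\Psi(\mu)-\Psi(\nu)\|\lesssim\overline{\mathcal W}(\mu,\nu).\tag{A.8}$$
Move the free particles at constant speeds along the geodesics of an optimal matching. Cut time at the finitely many moments when a particle enters or leaves the spine. In each time interval, perform first the motions along the spine and then those along the teeth. Call the root mean square displacement of a move its cost. The costs of all these moves sum to at most $2\overline{\mathcal W}(\mu,\nu)$, so it suffices to treat a single move.

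A spine move leaves $\tau$ unchanged. By (a) and (A.7), it changes $\Psi$ by at most its cost.

During a tooth move, depths change affinely in time and $F_\mu$ is constant. Thus $\Phi=\Phi_\mu$ is a fixed bounded function, and only $U$ varies. Let a dot denote the time derivative. The truncated cosine is Lipschitz and compactly supported. Hence $\chi_j$ is a $C^1$ curve in $L^2(\mathbb R)$, its derivative vanishes almost everywhere outside $\{\chi_j>0\}$, and $\|\dot\chi_j\|_2\lesssim(|\dot c_j|+|\dot b_j|)/b_j$. Cauchy–Schwarz and $|\Theta'|+|\beta'|\lesssim\sqrt\beta$ give
$$r_j^2(\dot c_j^2+\dot b_j^2)\lesssim\frac{b_j}N\sum_{i:\ y_i\in H_j,\ r_j<\ell(y_i)<2r_j}\dot\ell(y_i)^2 .$$
Each particle occurs for at most one $j$. Therefore
$$\sum_j\|\dot\chi_j\|_2^2\,b_jr_j^2\lesssim\frac1N\sum_i\dot\ell(y_i)^2.\tag{A.9}$$

For a fixed bounded $f$, put $g=(f-\mathbb E_jf)\dot\chi_j/\chi_j$. Since $\int\chi_j\dot\chi_j=0$, the derivative of $\mathbb E_jf$ is $2\mathbb E_jg$. It follows that
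$$\dot U_jf=\big(2\mathbb E_jg,\ (g-2\mathbb E_jg)\chi_j\big)=U_j(g+\mathbb E_jg)-(\mathbb E_jg)\,e_j .$$
As $\Phi$ is bounded, $U\Phi$ is a continuous polynomial in the vectors $\chi_j\in L^2(\mathbb R)$, so the product rule applies. Put $g_j=(\Phi-\mathbb E_j\Phi)\dot\chi_j/\chi_j$. Orthogonality of $e_j$ to the range of $U_j$ gives
$$\|\dot\Psi\|^2=\mathbb E\Big\|\sum_j(g_j+\mathbb E_jg_j)\Big\|_{L^2(0,1)}^2+\sum_j\mathbb E\|\mathbb E_jg_j\|^2_{L^2(0,1)} .$$

Fix an admissible $\omega$. Varying its $j$th coordinate within the admissible range changes $R$ only on $J_j$, and by at most $2b_j$. The oscillation of $\Phi(\cdot,t)$ in this coordinate is thus at most $O_j^\omega(t)$. Consequently,
$$|g_j|+|\mathbb E_jg_j|\le\varepsilon_jO_j^\omega,\qquad\varepsilon_j=\Big|\frac{\dot\chi_j}{\chi_j}(\omega_j)\Big|+\|\dot\chi_j\|_2,$$
and $\mathbb E\varepsilon_j^2\le4\|\dot\chi_j\|_2^2$. Apply (A.6) for each $\omega$, and then (A.9):
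$$\|\dot\Psi\|^2\le2\,\mathbb E\Big\|\sum_j\varepsilon_jO_j^\omega\Big\|_2^2\lesssim\sum_j\|\dot\chi_j\|_2^2\,b_jr_j^2\lesssim\frac1N\sum_i\dot\ell(y_i)^2 .$$
Integration in time proves (A.8).

**Step 6: arbitrary tooth parts.** For each tooth, list the depths of its free particles in decreasing order, and pad the list with zeros to length $N$. Let $\Gamma(\mu)$ be the concatenation of these lists, divided by $\sqrt N$. The map $y\mapsto(\ell(y)\mathbf 1[\mathrm{ft}(y)=j])_j$ is 1-Lipschitz into $\ell_2$, and sorting does not increase Euclidean distances. Hence
$$\zeta:=\|\Gamma(\mu)-\Gamma(\nu)\|\le\overline{\mathcal W}(\mu,\nu).$$

On each tooth, replace the $k$th depth in each of the two lists by the smaller of the two. This gives measures $\mu',\nu'$ with the same tooth part, such that $\overline{\mathcal W}(\mu,\mu')\le\zeta$ and $\overline{\mathcal W}(\nu,\nu')\le\zeta$. By (A.5), (A.7) and (A.8),
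$$\mathcal W_2(\mu,\nu)\le2\zeta+\mathcal W_2(\mu',\nu')\lesssim\zeta+\|\Psi(\mu')-\Psi(\nu')\|\lesssim\zeta+\|\Psi(\mu)-\Psi(\nu)\|.$$
Thus $\Gamma\oplus\Psi$ has both bounds required in Step 0. $\blacksquare$

#### For Theorem 4.3.

*Proof.* Dirac masses give the first inequality. For the second, take the root, the path decomposition and the number $\delta$ from (B2), and put $\eta=\delta/8$. Let $t_P$ be the point of a path $P$ nearest to the root. For $z\in P$ that is not a node, put $a(z)=d(t_P,z)$. Then
$$\lambda\{z\in[x,y]:a(z)\ge\eta\,d(x,y)\}\ge d(x,y)/8\qquad\text{for all }y\in\Lambda(x).\tag{A.10}$$
To see this, write $d=d(x,y)$. Either a piece of $[x,y]$ of length at least $d/4$ lies in one edge, or $[x,y]$ contains a path between nodes of length at least $d/2$. In both cases, length at least $d/4$ is covered by nonoverlapping pieces that each lie in one path $P$ and have length at least $\delta d/4$. On the half of each piece farther from the root, $a\ge\eta d$.

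We treat the deficits $D(x,s)$ with $s\ge2a(x)$ and with $s\le2a(x)$ separately.

*Large scales.* For $r\ge a(x)$, let
$$f_{x,r}(y)=\mathbf 1_{\Lambda(x)}(y)\,\min\big\{r/8,\ \lambda\{z\in[x,y]:a(z)\ge\eta r\}\big\},$$
$$\mathcal E_1(\mu,\nu)=\int_{\mathbb T}\int_{a(x)}^\infty\mathcal W_2\big((f_{x,r})_\#\mu,(f_{x,r})_\#\nu\big)^2\,\frac{\mathrm dr}{r^2}\,\lambda(\mathrm dx).$$
By (A.10), $f_{x,r}=r/8$ on $\Lambda_r(x)$. Apply (A.3) and integrate over $r\in[s/2,s]$. This gives
$$\int_{\mathbb T}\sup_{s\ge2a(x)}sD(x,s)\,\lambda(\mathrm dx)\le128\,\mathcal E_1.\tag{A.11}$$

The slope of $f_{x,r}$ at almost every $z$ is 0 or 1. Slope 1 requires $x\in[z_0,z]$, $d(x,z)\le r$ and $\eta r\le a(z)$. In that case also $a(z)\le a(x)+d(x,z)\le2r$. Therefore
$$\int_{\mathbb T}\int_{a(x)}^\infty f_{x,r}'(z)^2\,\frac{\mathrm dr}{r^2}\,\lambda(\mathrm dx)\le\int_{a(z)/2}^{a(z)/\eta}\frac{\mathrm dr}r=\log\frac2\eta .$$
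Minkowski's inequality along geodesics, followed by integration against an optimal coupling, gives $\mathcal E_1\le\log(2/\eta)\,\mathcal W_2^2$. Quantile functions represent $\mathcal E_1$ as a squared Hilbert distance.

*Small scales.* For each path $P$, let $\mathbb K_P$ be the comb with spine $P$, root $t_P$, and a tooth of length $d(t_P,v)$ at each node $v$ of $P$. Define $G_P:\mathbb T\to\mathbb K_P$ as follows. If $v$ is the point of $P$ nearest to $y$, then $G_P(y)$ has foot $v$ and depth
$$\min\big\{d(t_P,v),\ \lambda\{z\in[v,y]:a(z)\ge\eta\,d(v,z)\}\big\}.$$
If $v\ne t_P$, then $y\in\Lambda(v)$, and the second entry is at least $d(v,y)/8$ by (A.10). Let
$$\mathcal E_2(\mu,\nu)=\sum_P\mathcal W_2\big((G_P)_\#\mu,(G_P)_\#\nu\big)^2 .$$

Let $x\in P$ not be a node. The preimage under $G_P$ of the subtree of $\mathbb K_P$ below $x$ is $\Lambda(x)$. For $y\in\Lambda(x)$, the distance from $x$ to $G_P(y)$ is at least $\min\{d(x,y)/8,a(x)\}$. For $s\le2a(x)$, the deficit of the image measures at $(x,s/8)$ is therefore at least $D(x,s)$. The inequality $\mathcal M_2\le\mathcal W_2$ on each comb yields
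$$\int_{\mathbb T}\sup_{s\le2a(x)}sD(x,s)\,\lambda(\mathrm dx)\le8\,\mathcal E_2.\tag{A.12}$$

Each $G_P$ is continuous and has speed 0 or 1 at almost every $z$. Suppose that the speed is 1 and $z\notin P$. Let $v$ be the point of $P$ nearest to $z$. Then $v\ne t_P$, the segment $[t_P,v]$ lies in $[z_0,z]$, and
$$a(z)\le d(v,z)\le a(z)/\eta,\qquad d(t_P,v)\ge d(v,z)/8 .$$
For different paths $P$, the segments $[t_P,v]$ do not overlap. The corresponding distances $d(v,z)$ thus grow by a factor of at least $9/8$ from one to the next. Hence only $O(\log(2/\eta))$ maps have speed 1 at $z$. As before, Minkowski's inequality gives $\mathcal E_2\lesssim\log(2/\eta)\,\mathcal W_2^2$.

*Conclusion.* Theorem 3.2, (A.11), (A.12) and the two upper bounds give
$$\mathcal W_2^2\lesssim\mathcal E_1+\mathcal E_2\lesssim\log(2/\eta)\,\mathcal W_2^2 .$$
By Proposition 4.4, $\mathcal E_2$ is within a universal factor of a squared Hilbert distance. Finally, $\log(2/\eta)\lesssim c_2(V,d)^2$ by (B2). $\blacksquare$

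#### For Corollary 4.5.

*Proof.* Combine Theorem 4.3 with (B3). For part 3, finitely supported measures are dense, and finitely many of them lie on a common finite subtree. $\blacksquare$

#### For Theorem 4.6.

*Proof.* The upper bounds follow by taking powers of the kernels from Theorem 4.2 and Corollary 4.5. Here we use $(2-p)^{-1/p}\asymp(2-p)^{-1/2}$ on $(1,2)$.

For the lower bounds, we pass to a product of many binary trees. Products play a similar role for norms in Andoni, Krauthgamer and Razenshteyn (2018).

Let $1<p\le2$, and let $h\ge2$ satisfy $(2h)^{2-p}\le2e$. Let $X$ be the node set of the complete binary tree of depth $h$ with unit edges, and put $m=|X|$. Form $\mathbb T$ by joining $N$ copies of this tree to a new root with edges of length $h$. Measures with one atom of mass $1/N$ in each copy form a rescaled copy of $X^N$, with metric $S(y,y')^{1/p}$, where $S(y,y')=\sum_id(y_i,y_i')^p$. If $K>K_{p,\theta}(\mathbb T)$, there is thus a Hilbert-valued $f$ on $X^N$ with
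$$S^{\theta/p}\le\|f(y)-f(y')\|^2\le K^\theta S^{\theta/p}.$$

Take the matrices $A,B$ of (B4), with graph Laplacians $L_A\preceq L_B$. Scale both so that the largest diagonal entry of $L_B$ is 1. Then $I-L_A$ and $I-L_B$ are symmetric stochastic matrices, and
$$\xi:=\frac1m\sum_{x,y}B_{xy}d(x,y)^2\ge\frac1m .$$
Let $\mathcal L_A\preceq\mathcal L_B$ be the sums of these Laplacians over the $N$ coordinates. For $u\ge0$ we have $\frac u{1+u}\le1-e^{-u}\le\frac{2u}{1+u}$, and $u\mapsto\frac u{1+u}$ is operator monotone. Hence $I-e^{-\mathcal L_A}\preceq2(I-e^{-\mathcal L_B})$.

Let $Y$ be uniform on $X^N$. Obtain $Y^A,Y^B$ from $Y$ by the Markov kernels $e^{-\mathcal L_A},e^{-\mathcal L_B}$, and put $S_A=S(Y,Y^A)$ and $S_B=S(Y,Y^B)$. The operator inequality, applied to $f$, and Jensen's inequality give
$$\mathbb E S_A^{\theta/p}\le2K^\theta(\mathbb ES_B)^{\theta/p}.\tag{A.13}$$

Each coordinate independently makes a Poisson(1) number of stationary steps. This number has second moment 2, and $d^p\le d^2$ on $X$. Thus $\mathbb ES_B\le2N\xi$. Restricting to exactly one step and using (B4), we get
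$$\mathbb ES_A\ge Ne^{-1}(2h)^{p-2}\frac1m\sum_{x,y}A_{xy}d(x,y)^2\gtrsim N\xi\log h .$$
Moreover, $\operatorname{Var}S_A\le(2h)^2\,\mathbb ES_A$. Take $N=\lceil Cmh^2\rceil$ with a large universal $C$. By Chebyshev's inequality, $S_A\ge\frac12\mathbb ES_A$ with probability at least $\frac12$. Now (A.13) yields
$$K\gtrsim_\theta(\log h)^{1/p}\gtrsim\sqrt{\log h}.$$
For $p<2$, the choice $h=\lfloor e^{1/(2-p)}\rfloor$ proves part 1. For $p=2$, every $h\ge2$ is allowed and the tree has $Nm+1\le e^{O(h)}$ nodes. This proves part 2.

For part 3, place $N$ equal atoms at distinct interior points of an edge, and perturb them slightly. This gives rescaled isometric copies of all finite subsets of $\ell_p^N$. If $K_{p,\theta}$ were finite, then $(\ell_p,\|\cdot\|_p^{\theta/2})$ would embed bi-Lipschitzly into Hilbert space, contradicting (B5). $\blacksquare$

## B BRIEF REVIEWS

Besides Kantorovich duality and the facts in Section 2, the proofs use the following published results.

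**(B1) Carleson's embedding theorem** (Stein, 1993, Chapter II, §2). Let $\mathfrak m$ be a measure on $\mathbb R\times(0,\infty)$ with $\mathfrak m(I\times(0,|I|])\le2|I|$ for all intervals $I$. Then every $g\in L^2(\mathbb R)$ satisfies
$$\int\Big(\frac1{2b}\int_{t-b}^{t+b}|g|\Big)^2\mathfrak m(\mathrm dt,\mathrm db)\lesssim\|g\|_2^2 .$$

**(B2) Strong colorings** (Lee, Naor and Peres, 2009, Theorem 1.5 and Definition 2.4). Every finite weighted tree can be rooted, and its edges partitioned into subpaths of root-to-leaf paths, so that the following holds for some $\delta\in(0,1)$ with $\log(2/\delta)\lesssim c_2(V,d)^2$. For all $u,v\in V$, the paths $P$ with $\lambda(P\cap[u,v])\ge\delta\,d(u,v)$ cover at least half of the length of $[u,v]$.

**(B3) Distortion of trees.** A tree with $n\ge4$ nodes has $c_2(V,d)\lesssim\sqrt{\log\log n}$ (Matoušek, 1999). Its distortion is bounded in terms of its doubling constant (Gupta, Krauthgamer and Lee, 2003). An infinite weighted tree has finite Euclidean distortion exactly when it does not contain arbitrarily large complete binary trees with uniformly bounded distortion (Lee, Naor and Peres, 2009, Theorem 1.1).

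**(B4) Binary trees.** The complete binary tree $X$ of depth $h\ge2$ has $c_2(X)\gtrsim\sqrt{\log h}$ (Bourgain, 1986). By the dual description of $c_2$ (Linial, London and Rabinovich, 1995), there are symmetric matrices $A,B$ with nonnegative entries and zero diagonal such that
$$\sum A_{xy}(f(x)-f(y))^2\le\sum B_{xy}(f(x)-f(y))^2\quad\text{for all }f:X\to\mathbb R,$$
$$\sum A_{xy}d(x,y)^2\gtrsim\log h\sum B_{xy}d(x,y)^2>0 .$$

**(B5) Orders above two** (Johnson and Randrianarivony, 2006). For $p>2$, the space $\ell_p$ has no coarse embedding into Hilbert space.
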